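# The aggregate subgradient method with minimal storage has worst-case exponent seven on weakly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We count the iterations that Kiwiel's aggregate subgradient method needs to bring the gradient of the Moreau envelope below ε, for a Lipschitz, weakly convex objective that is bounded below. For fixed positive parameters and any storage rule, O(ε⁻⁷) iterations suffice. For the smallest admissible bundle and a bisection line search, we construct examples that require at least a constant times ε⁻⁷/log³(1/ε) iterations. Their dimension grows as ε decreases. Their Lipschitz constant and modulus of weak convexity depend only on the parameters of the method, and the Lipschitz constant exceeds the reset radius. This last feature is necessary: when the reset radius is the larger of the two, the same bundle gives O(ε⁻⁴ log(1/ε)). Replacing one arithmetic mean in the aggregation rule by a quadratic mean gives O(ε⁻⁴) for every reset radius and storage rule.

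**Mathematics Subject Classification:** Primary 65K05, Secondary 90C26, 90C60.

**Keywords:** Nonsmooth optimization, bundle methods, subgradient aggregation, weakly convex functions, lower bounds.

## 1. Introduction

This paper determines how slow the aggregate subgradient method of Kiwiel [5] can be on weakly convex functions. That method adds two devices to Mifflin's algorithm [11]. *Aggregation*, taken from the convex case [4], replaces past subgradients, their linearization errors and their distances from the current point by weighted means. *Distance resets* discard the aggregate when it may involve points farther away than a radius $\bar a$. It is proved in [5] that accumulation points are stationary even if only two subgradients are stored besides the aggregate. No rate is given there, and the choice of $\bar a$ is regarded as a minor matter.

We show that the two devices together can be very costly. Let the objective be $L$-Lipschitz, $\rho$-weakly convex and bounded below, and let the parameters of the method be fixed and positive. Let $k_\varepsilon$ be the number of iterations made before the gradient of the Moreau envelope has norm at most $\varepsilon$. Our results are as follows.

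- For every storage rule, $k_\varepsilon=O(\varepsilon^{-7})$ (Theorem 3.6).
- For minimal storage and bisection, there are $L>\bar a$ and $\rho$, depending only on the parameters, and examples of growing dimension with $k_\varepsilon\ge c\,\varepsilon^{-7}/\log^3(1/\varepsilon)$ (Theorem 4.5). This is the main result.
- For minimal storage and $\bar a>L$, we have $k_\varepsilon=O(\varepsilon^{-4}\log(1/\varepsilon))$ (Theorem 3.7).
- If distances are aggregated by their quadratic mean, then $k_\varepsilon=O(\varepsilon^{-4})$ for every storage rule and every $\bar a$ (Theorem 3.8).

The source of the loss is that the method penalizes the square of the mean distance, whereas the error due to nonconvexity is governed by the mean of the squared distances. A subgradient from distance $1$ with weight $\varepsilon^2$ can conceal a linearization error of order $\varepsilon^2$ while being charged only $\varepsilon^4$. Resets allow such a subgradient to enter again after every serious step.

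Efficiency estimates for convex bundle methods are given in [2,6]. For weakly convex functions, Davis and Drusvyatskiy [1] obtained the order $\varepsilon^{-4}$ for the subgradient method, and Li and Pan [7] proved a first-order oracle lower bound of the same order. The work closest to ours is that of Liang, Monteiro and Zhang [8] and of Liao and Zheng [9]. They obtain $O(\varepsilon^{-4})$ for bundle methods that convexify the objective using a known value of $\rho$. The methods considered here do not use $\rho$. We know of no earlier weakly convex complexity bound, upper or lower, for the method of [5].

Several ingredients are borrowed. Squared distances are aggregated in the method of Hare and Sagastizábal [3], and locality measures themselves in that of Vlček and Lukšan [13], so the idea behind the quadratic mean is not new. The arithmetic mean is used, for instance, in [10]. Revealing a new orthogonal direction at each oracle call is a classical device [12]. The line search argument and the null step estimate below are quantitative forms of arguments in [5,11].

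Section 2 states the method. Section 3 contains the upper bounds, Section 4 the example, and Section 5 some open points.

We work in $\mathbb R^N$ with scalar product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. The class $\mathcal F(L,\rho,\Delta_0)$ consists of the pairs $(f,x^1)$, in any dimension, such that $f$ is $L$-Lipschitz, $f+\frac\rho2|\cdot|^2$ is convex and $f(x^1)-\inf f\le\Delta_0$. Here $\rho>0$. For such $f$,
$$f(z)\ge f(y)+\langle g,z-y\rangle-\tfrac\rho2|z-y|^2\quad\text{for all }y,z\text{ and }g\in\partial f(y).\tag{1.1}$$
As in [5], an oracle returns $f(y)$ and an arbitrary $g_f(y)\in\partial f(y)$. We put
$$\hat x=\arg\min_z\{f(z)+\rho|z-x|^2\},\qquad R(x)=2\rho|x-\hat x|.$$
Thus $R(x)$ is the norm of the gradient of the Moreau envelope with parameter $1/(2\rho)$. The number $k_\varepsilon$ counts the iterations that precede the first $k$ with $R(x^k)\le\varepsilon$.

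## 2. The method

We state the method of [5] with zero stopping tolerance, in terms of linearization errors. Its parameters $m_L,m_R,m_\alpha,\bar t,\gamma,\bar a$ are positive, with $m_L+m_\alpha<m_R<1$ and $\bar t\le1$.

A *cut* is a triple $(g,e,s)$, and its *locality measure* is $\max\{|e|,\gamma s^2\}$. Relative to a centre $x$, a point $y$ yields the cut
$$\big(g_f(y),\ f(x)-f(y)-\langle g_f(y),x-y\rangle,\ |x-y|\big),$$
whose locality measure we denote by $\alpha(x,y)$. When the centre moves from $x$ to $x'$, a cut is *transported* to
$$\big(g,\ e+f(x')-f(x)-\langle g,x'-x\rangle,\ s+|x'-x|\big).$$
At iteration $k$ the method holds a centre $x^k$, cuts $(g^j,e^k_j,s^k_j)$ coming from points $y^j$, $j\in J^k$, and an aggregate cut $(p^{k-1},e^k_p,s^k_p)$. Their locality measures are $\alpha_j^k$ and $\alpha_p^k$.

### 2.1. Algorithm

*Step 0.* Put $y^1=x^1$, $J^1=\{1\}$, $a^1=0$ and $k=1$. Iteration 1 counts as a reset iteration.

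*Step 1.* Let $(d^k,\hat v^k)$ minimize $\frac12|d|^2+\hat v$ subject to
$$-\alpha^k_j+\langle g^j,d\rangle\le\hat v\quad(j\in J^k),\qquad-\alpha^k_p+\langle p^{k-1},d\rangle\le\hat v.\tag{2.1}$$
Let $\lambda^k_j,\lambda^k_p$ be the multipliers. At a reset iteration omit the last constraint and put $\lambda_p^k=0$. Define
$$(p^k,\tilde e^k,\tilde s^k)=\sum_{j\in J^k}\lambda^k_j(g^j,e^k_j,s^k_j)+\lambda^k_p(p^{k-1},e^k_p,s^k_p).\tag{2.2}$$
With $\tilde\alpha^k$ the locality measure of this cut, put $v^k=-(|p^k|^2+\tilde\alpha^k)$ and $w^k=\frac12|p^k|^2+\tilde\alpha^k$.

*Step 2.* Stop if $w^k=0$.

*Step 3.* Obtain $t$ from Procedure 2.2 and put $y^{k+1}=x^k+td^k$. Put $x^{k+1}=y^{k+1}$ for a serious step and $x^{k+1}=x^k$ for a null step.

*Step 4.* Transport the stored cuts and the cut (2.2) to $x^{k+1}$, and form the cut from $y^{k+1}$. Choose $J^{k+1}\subset J^k\cup\{k+1\}$ so that it contains the new cut and the cut computed at the centre. Put $a^{k+1}=\max\{a^k+|x^{k+1}-x^k|,\,s^{k+1}_{k+1}\}$.

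*Step 5.* If the step was serious and $a^{k+1}>\bar a$, declare $k+1$ a reset iteration. In that case remove cuts with the largest distances so that the redefined number $a^{k+1}=\max\{s_j^{k+1}:j\in J^{k+1}\}$ is at most $\bar a$. Proceed to iteration $k+1$.

### 2.2. Line search procedure

Write $x,d,v$ for $x^k,d^k,v^k$ and put $m=(m_R-m_\alpha+m_L)/2$. Starting from $t_L=0$ and $t=t_U=1$, repeat the following with $y=x+td$.

(a) If $f(y)\le f(x)+mtv$, put $t_L=t$. Otherwise put $t_U=t$; we then say that the trial *fails*.

(b) Return a serious step if $f(y)\le f(x)+m_Ltv$ and, in addition, $t\ge\bar t$ or $\alpha(x,y)>m_\alpha|v|$.

(c) Return a null step if $t<\bar t$ and $\langle g_f(y),d\rangle-\alpha(x,y)\ge m_Rv$.

(d) Choose a new $t\in[t_L,t_U]$ at distance at least $(t_U-t_L)/10$ from both ends.

*Bisection* means that (d) takes the midpoint. *Minimal storage* means that Step 4 retains only the two compulsory cuts.

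We record some standard facts. The multipliers minimize
$$\tfrac12\Big|\sum_j\lambda_jg^j+\lambda_pp^{k-1}\Big|^2+\sum_j\lambda_j\alpha^k_j+\lambda_p\alpha^k_p\tag{2.3}$$
over the unit simplex, and $d^k=-p^k$. Since the locality measure is convex, $w^k$ is at most the minimum of (2.3). The cut at the centre has measure zero, so $w^k\le L^2/2$.

By induction, (2.2) is a convex combination of transported cuts $(g^j,e_j^k,s_j^k)$ with $|y^j-x^k|\le s_j^k\le a^k$. Since $|d^k|\le L$, Steps 4 and 5 give $a^k\le\max\{\bar a,L\}$. Hence the mean $Q^k$ of the squared distances in this combination satisfies
$$Q^k\le\max\{\bar a,L\}\,\tilde s^k\le\max\{\bar a,L\}\,(w^k/\gamma)^{1/2}.\tag{2.4}$$

## 3. Efficiency

In this section $(f,x^1)\in\mathcal F(L,\rho,\Delta_0)$ and $\varepsilon$ is sufficiently small. The letters $c$ and $C$ denote positive constants that depend only on $L,\rho,\Delta_0$ and the parameters. We begin with the line search.

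**Lemma 3.1.** *If $w^k>0$, Procedure 2.2 stops after at most $C(1+\log^+(1/w^k))$ trials. A serious step satisfies $f(x^k)-f(x^{k+1})\ge cw^k$.*

**Proof.** Put $t_0=\min\{\bar t/2,(m_R-m)/(2\rho+\gamma)\}$. Consider a failed trial $t\le t_0$ with cut $(g,e,t|d|)$. By (1.1), $e\ge-\rho t^2|d|^2/2$, so $\alpha(x,y)\le e+(\rho+\gamma)t^2|d|^2$. Failure gives $\langle g,d\rangle>mv+e/t$. Since $|d|^2\le|v|$,
$$\langle g,d\rangle-\alpha(x,y)\ge mv-(2\rho+\gamma)t|v|\ge m_Rv,$$
and the search stops.

The trial $t=1$ either fails or ends the search. Thus, whenever (d) is reached, $t_U$ is a failed trial that did not end the search, and $t_U>t_0$. All trials therefore exceed $t_0/10$, which proves the second claim.

Let $\ell=t_U-t_L$ at (d), and let $y=x+t_Ud$. Suppose that $\ell(1+L/\sqrt{w^k})\le(m-m_L)t_0$ and $\rho\ell/2\le m-m_L$. Then
$$f(y)\le f(x)+mt_Lv+L\ell|d|\le f(x)+m_Lt_Uv.$$
As (b) did not apply at $t_U$, we have $t_U<\bar t$ and $\alpha(x,y)\le m_\alpha|v|$. Also $f(y)-f(x+t_Ld)>m\ell v$, so (1.1) gives $\langle g_f(y),d\rangle\ge(m+\rho\ell/2)v$. Since $2m-m_L+m_\alpha=m_R$, test (c) held at $t_U$, a contradiction. Each trial reduces $\ell$ by at least a tenth, and the first claim follows. □

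The next estimate applies to any nonnegative combination of cuts, including ones that the method never forms.

**Lemma 3.2.** *Let $\mu_j\ge0$ have sum $\sigma$. Put $\hat p=\sum\mu_jg^j$, $\hat e=\sum\mu_je^k_j$ and $\hat Q=\sum\mu_j(s_j^k)^2$. Then*
$$\sigma^2R(x^k)^2\le16\,(|\hat p|^2+\rho\sigma\hat e+\rho^2\sigma\hat Q).$$
*In particular,*
$$R(x^k)^2\le C(w^k+Q^k)\le C\sqrt{w^k}.\tag{3.1}$$

**Proof.** By homogeneity assume $\sigma=1$. Put $x=x^k$ and $\ell=|\hat x-x|$. Strong convexity gives $f(\hat x)\le f(x)-\frac32\rho\ell^2$. Averaging (1.1) and using $|\hat x-y^j|^2\le2\ell^2+2(s_j^k)^2$, we get
$$f(\hat x)\ge f(x)-\hat e-|\hat p|\ell-\rho\ell^2-\rho\hat Q.$$
Combine these with $|\hat p|\ell\le|\hat p|^2/\rho+\rho\ell^2/4$. For (3.1), use (2.4) and $w^k\le L^2/2$. □

For an iteration $k$ that is not a reset iteration, put $u^k=\frac12|p^{k-1}|^2+\alpha_p^k$. Comparing the minimum of (2.3) with its value at $\lambda_p=1$ gives $w^k\le u^k$ and
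$$\tfrac12|p^k|^2+\sum_{j\in J^k}\lambda^k_j\alpha^k_j\le\lambda^k_p\,\tfrac12|p^{k-1}|^2+(1-\lambda^k_p)u^k.\tag{3.2}$$

**Lemma 3.3.** *Let $k$ not be a reset iteration. If step $k-1$ was serious, then $u^k\le C(f(x^{k-1})-f(x^k))$. If it was null, then $u^k=w^{k-1}$ and*
$$w^k\le w^{k-1}-c(w^{k-1})^2,\qquad1-\lambda^k_p\ge cw^{k-1}.\tag{3.3}$$

**Proof.** Omit the superscript $k-1$. After a serious step, $|e_p^k|\le|\tilde e|+f(x)-f(x^k)+|p|^2$ and $s_p^k\le\tilde s+|p|$. The first claim follows from Lemma 3.1.

After a null step, test (c) gives
$$\langle g^k-p,d\rangle\ge\alpha_k^k-\tilde\alpha+(1-m_R)w.\tag{3.4}$$
With weight $\mu$ on the new cut and $1-\mu$ on the aggregate, (2.3) is therefore at most $w-\mu(1-m_R)w+2L^2\mu^2$. The choice $\mu=(1-m_R)w/(4L^2)$ gives the first inequality in (3.3).

The second is clear if $\lambda_p^k=0$. Otherwise the aggregate constraint is active, so $\langle g^k-p,d^k\rangle\le\alpha^k_k-\tilde\alpha$. Subtracting this from (3.4), we obtain
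$$(1-m_R)w\le2L|d-d^k|\le4L^2(1-\lambda^k_p).\qquad\square$$

We now show that, away from stationary points, an aggregate with small $w^k$ can be replaced only to a small extent.

**Lemma 3.4.** *Let $i\le k$, with no reset iteration in $(i,k]$. Put*
$$\Theta=\Theta_{ik}=\prod_{j=i+1}^k\lambda^j_p,\qquad\Delta=f(x^i)-f(x^k),\qquad W=w^i+\Delta,$$
*and let $\Pi$ be the length of the path $x^i,\dots,x^k$. Then:*

(i) *$w^j\le CW$ for $i\le j\le k$, and $\Theta\Pi\le\tilde s^k$;*

(ii) *$(1-\Theta)R(x^k)\le C\sqrt W$;*

(iii) *there is a constant $\sigma_0\in(0,\frac12]$ such that $1-\Theta\le\sigma_0$ implies $W\le C\max\{w^i,w^k\}$.*

**Proof.** Lemma 3.3 gives $w^j\le u^j\le CW$ for $i<j\le k$. The aggregate of iteration $j$ equals $\Theta_{ij}$ times the transported aggregate of iteration $i$, plus a nonnegative combination of cuts of total weight $1-\Theta_{ij}$. This proves (i).

Let $\hat p,\hat e,\hat Q$ refer to the latter combination, and put $\omega=\max\{w^i,w^k\}$. At iteration $k$,
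$$\hat p=p^k-\Theta p^i,\qquad\hat e=\tilde e^k-\Theta\big(\tilde e^i-\Delta-\langle p^i,x^k-x^i\rangle\big).$$
Using (i), we get
$$|\hat p|^2\le C\omega,\qquad|\hat e-\Theta\Delta|\le C\omega.\tag{3.5}$$

Follow the quantity $Z=\gamma\hat Q+\frac12|p|^2$ from iteration $i$, where it is at most $w^i$. By (3.2), Step 1 of iteration $j$ replaces $Z$ by at most $\lambda^j_pZ+(1-\lambda_p^j)u^j$. A serious step of length $\ell\le|p^j|$ increases $Z$ by at most $\gamma(2\ell\tilde s^j+\ell^2)\le Cw^j$. By Lemma 3.1 these increases total at most $C\Delta$. Hence $\hat Q\le CW$ at iteration $k$, and (ii) follows from (3.5) and Lemma 3.2.

For (iii), follow $Y=\hat e+\frac12|p|^2$, which obeys the same inequality in Step 1. A serious step of length $\ell$ increases it by at most $|\hat p|\ell\le C\sqrt W\ell$. So at iteration $k$,
$$\hat e\le w^i+C(1-\Theta)W+C\sqrt W\,\Pi.$$
If $\Theta\ge\frac12$, then $\Pi\le C\sqrt\omega$ by (i), and (3.5) yields
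$$W\le C\big(\omega+(1-\Theta)W+\sqrt{\omega W}\big).$$
This implies (iii) for small $\sigma_0$. □

We say that iteration $j$ has *level* $\omega$ if $\omega/2<w^j\le\omega$.

**Lemma 3.5.** *There is a constant $c_0>0$ with the following property. If, in Lemma 3.4, $R(x^k)>\varepsilon$ and $W\le c_0\varepsilon^2$, then $\Theta\ge\frac12$, and $[i,k]$ contains at most $1+C\sqrt W/(\varepsilon\omega)$ null steps of level $\omega$.*

**Proof.** By Lemma 3.4(ii), $1-\Theta\le C\sqrt W/\varepsilon\le\frac12$. If $[i,k)$ contains $n$ such steps, then (3.3) gives $cn\omega\le-\log\Theta\le2(1-\Theta)$. □

For the rest of this section we consider only iterations $k\le k_\varepsilon$. A *run* is a maximal set of consecutive iterations with the same centre. By (3.3), $w^k$ decreases along a run, and $1/w^k$ increases by at least $c$ at each null step. So a run has at most $1+C/\omega$ iterations with $w^k>\omega$.

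**Theorem 3.6.** *For every storage rule and every choice in Procedure 2.2(d), $k_\varepsilon\le C\varepsilon^{-7}$ on $\mathcal F(L,\rho,\Delta_0)$.*

**Proof.** By (3.1), $w^k\ge c\varepsilon^4$. By Lemma 3.1 there are at most $C\varepsilon^{-4}$ runs. Each has at most $C\varepsilon^{-2}$ iterations with $w^k>c_0\varepsilon^2$.

Every other iteration has a level $\omega=2^{-n}c_0\varepsilon^2\ge c\varepsilon^4$. Apply Lemma 3.5 between the first and last iterations of level $\omega$ in a run, where $W\le\omega$. There are at most $C/(\varepsilon\sqrt\omega)$ null steps of that level. Summing over $n$ gives $C\varepsilon^{-3}$ iterations per run. □

The bound improves greatly if the reset radius is large.

**Theorem 3.7.** *If $\bar a>L$ and storage is minimal, then $k_\varepsilon\le C\varepsilon^{-4}\log(1/\varepsilon)$ on $\mathcal F(L,\rho,\Delta_0)$.*

**Proof.** Let $n_r$ be the number of reset iterations. For any $\Omega>0$, the iterations split into at most $1+n_r+\Delta_0/\Omega$ intervals, called *$\Omega$-windows*, in which $f(x^k)$ varies by at most $\Omega$ and only the first iteration can be a reset iteration.

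We first bound $n_r$. Take $\Omega=c_0\varepsilon^2/2$. A serious step of length $\ell$ decreases $f$ by at least $m_L\ell\sqrt{w^k}$. Hence the steps with $w^k>\Omega$ have total length at most $C/\varepsilon$. In each window, apply Lemmas 3.5 and 3.4(i) between the first and last iterations with $w^k\le\Omega$. They show that the remaining steps of the window have total length at most $C\varepsilon$. The whole path thus has length at most $C/\varepsilon+C\varepsilon n_r$. With minimal storage, $a^k$ is at most $L$ plus the length travelled since the last reset. Each new reset therefore requires a length greater than $\bar a-L$, and so $n_r\le C/\varepsilon$.

There are at most $C\varepsilon^{-4}$ serious steps. Let $c_1>0$ be a small constant, fixed below. By Lemma 3.3, a run in which some $w^k$ exceeds $c_1\varepsilon^2$ begins with a reset or follows a decrease of at least $c\varepsilon^2$. There are at most $C\varepsilon^{-2}$ such runs, so at most $C\varepsilon^{-4}$ iterations have $w^k>c_1\varepsilon^2$.

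It remains to count null steps of the levels $\omega=2^{-n}c_1\varepsilon^2\ge c\varepsilon^4$. Take $\Omega=c_2\varepsilon^4/\omega$, where $c_2\ge c_1^2$, so that $\Omega\ge\omega$. Fix an $\Omega$-window and let $i$ be its first iteration of level $\omega$. By Lemma 3.4(i), for $j\ge i$ in this window,
$$2\tilde s^j+|p^j|\le\beta:=C\sqrt\Omega.$$
Consider $Q^j-\beta\tilde s^j$, the mean of $s(s-\beta)$ over the aggregate. A serious step of length $\ell$ changes it by $\ell(2\tilde s^j+\ell-\beta)\le0$. With minimal storage, the cuts entering the aggregate after iteration $i$ have $s\le\beta$. Therefore
$$Q^k-\beta\tilde s^k\le\Theta_{ik}Q^i\le C\Theta_{ik}\sqrt\omega.$$

If $k$ has level $\omega$ and $c_1$ is small, (3.1) gives $Q^k\ge c_3\varepsilon^2$, with $c_3$ independent of $c_1$ and $c_2$. Also $\beta\tilde s^k\le C\sqrt{c_2}\,\varepsilon^2$. Choosing first $c_2$ and then $c_1$ small, we obtain $\Theta_{ik}\ge c\varepsilon^2/\sqrt\omega$.

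Divide the iterations of level $\omega$ in the window into consecutive groups. Start a new group as soon as the product $\Theta$, taken from the start of the current group, is below $1-\sigma_0$. There are at most $C(1+\log^+(\omega/\varepsilon^4))$ groups. Within a group, Lemma 3.4(iii) gives $W\le C\omega$, which is at most $c_0\varepsilon^2$ for small $c_1$. By Lemma 3.5, the total number of null steps of level $\omega$ is at most
$$C\Big(\frac\omega{\varepsilon^4}+\frac1\varepsilon\Big)\Big(1+\log^+\frac\omega{\varepsilon^4}\Big)\frac1{\varepsilon\sqrt\omega}.$$
The sum over the levels is at most $C\varepsilon^{-4}\log(1/\varepsilon)$. □

The condition on $\bar a$ can be avoided by changing one scalar formula.

**Theorem 3.8.** *Replace the last component of (2.2) by*
$$\tilde s^k=\Big(\sum_{j\in J^k}\lambda_j^k(s_j^k)^2+\lambda^k_p(s_p^k)^2\Big)^{1/2}.\tag{3.6}$$
*Then, for every $\bar a$ and every storage rule, $R(x^k)^2\le Cw^k$ and $k_\varepsilon\le C\varepsilon^{-4}$ on $\mathcal F(L,\rho,\Delta_0)$.*

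**Proof.** The number $w^k$ is still at most the minimum of (2.3), so Lemmas 3.1 and 3.3 remain valid. Adding $\ell$ to all distances increases their quadratic mean by at most $\ell$. Hence $Q^k\le(\tilde s^k)^2\le w^k/\gamma$ by induction, and Lemma 3.2 gives $R(x^k)^2\le Cw^k$. Thus $w^k\ge c\varepsilon^2$ for $k\le k_\varepsilon$. There are at most $C\varepsilon^{-2}$ runs, each with at most $C\varepsilon^{-2}$ iterations. □

By Lemma 3.1, each iteration counted in these three theorems makes $O(\log(1/\varepsilon))$ oracle calls.

## 4. An example

We return to the rule (2.2), with minimal storage and bisection. We first prescribe the cuts of one run. We then construct a function on which this run is repeated many times.

Let $\tau\le\frac12$ be the first of the numbers $1,\frac12,\frac14,\dots$ that is smaller than $\bar t$. Put
$$\theta=\tau/16,\qquad B=2\bar a/\tau,\qquad\Gamma_0=\gamma\tau^2B,\qquad P=\theta B\Gamma_0/4,\qquad h=\varepsilon^2.$$
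Let $K$ be a large integer depending only on the parameters. The symbols $O$, $o$ and $\asymp$ refer to $\varepsilon\to0$ with $K$ fixed, and $\varepsilon$ is always sufficiently small.

The vectors $\xi,\eta,b,q,\pi,\pi^-,n_1,n_2,\dots$ are orthonormal. We write $z_\xi=\langle z,\xi\rangle$, and similarly for the other coordinates.

### 4.1. One run

Place the centre at $0$, with value $0$ and subgradient $g_0=Bb+\varepsilon\xi$. After a reset, the direction is $d_0=-g_0$ and $\tilde e=\tilde s=0$.

Suppose that the current aggregate is $(-d,\tilde e,\tilde s)$, with measure $\alpha$. Suppose that the point $\tau d$ yields the cut $(g,e,\tau|d|)$, with measure $\alpha_g$. Giving this cut a weight $\mu\in(0,1)$ produces
$$d'=(1-\mu)d-\mu g,\qquad\tilde e'=(1-\mu)\tilde e+\mu e,\qquad\tilde s'=(1-\mu)\tilde s+\mu\tau|d|.$$
We call the step *admissible* if
$$\langle g+d,d'\rangle=\alpha_g-\alpha,\tag{4.1}$$
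$$\langle g_0,d'\rangle<-\alpha-\langle d,d'\rangle,\tag{4.2}$$
$$\langle g,d\rangle\ge\max\{0,\ \alpha_g-m_R\alpha\}.\tag{4.3}$$
Condition (4.1) is equivalent to $\langle d-d',d'\rangle=\mu(\alpha_g-\alpha)$.

Condition (4.3) implies test (c). Conditions (4.1) and (4.2) say that at $d'$ the new and aggregate constraints in (2.1) are active, while the constraint from the centre is not. Thus $d'$ solves (2.1). Since $g\ne-d$, the multipliers are uniquely $\mu$ and $1-\mu$. At the first step the aggregate is a copy of the centre cut, and we do not require (4.2).

Step $j$ leads from $d_{j-1}$ to $d_j$ using data $(g_j,e_j)$. We put
$$z_0=0,\qquad z_j=\tau d_{j-1},\qquad\ell_j(z)=\langle g_j,z\rangle-e_j,\qquad\varphi_j=\ell_j(z_j),$$
with $e_0=0$. The number $\varphi_j$ is the intended function value at $z_j$.

**Stage 1: a remote cut.** Take
$$\mu=\frac1{K+1},\qquad g_1=-Kg_0+\Gamma b+G_1n_1,\qquad G_1=\sqrt P,\qquad e_1=-P.$$
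Then $d_1=-(\Gamma b+G_1n_1)/(K+1)$ and $\alpha_g=\gamma\tau^2|g_0|^2$. Condition (4.1) reads
$$B\Gamma-\frac{\Gamma^2+P}{K+1}=\gamma\tau^2|g_0|^2.$$
For large $K$ it has a solution $\Gamma\in[\Gamma_0,2\Gamma_0]$, which we fix. Thus $B\Gamma\ge4P/\theta$. Moreover $\langle g_1,d_0\rangle=K|g_0|^2-B\Gamma\ge\alpha_g$, so (4.3) holds and $\varphi_1\ge P$.

**Stage 2: dilution of the remote cut.** Put $T_j=K+j$, and let $j_*$ be the largest integer with $T_{j_*}h\le P/(1+4/\theta)$. For $2\le j\le j_*$ take
$$\mu=1/T_j,\qquad g_j=G_jn_j-G_{j-1}n_{j-1},\qquad e_j=h.$$
After step $j$ we have
$$d_j=-\frac{\Gamma b+G_jn_j}{T_j},\qquad\tilde e=-\frac{P-(j-1)h}{T_j}.$$
Condition (4.1) becomes
$$G_j^2=T_j(\alpha-\alpha_g)+\Gamma^2/T_{j-1}.\tag{4.4}$$

We claim that (4.4) defines $G_j>0$ with $P/2\le G_j^2\le2P$. Suppose this holds for all smaller indices. Then $|d_i|\le C/T_i$ for $1\le i<j$, and before step $j$ we have $\tilde s\le C(\log T_{j-1})/T_{j-1}$, with $C$ independent of $K$. For large $K$ it follows that
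$$\alpha=|\tilde e|,\qquad\frac{7P}{8T_{j-1}}\le\alpha\le\frac P{T_{j-1}},\qquad\alpha_g\le\frac P{8T_j},$$
which proves the claim.

Condition (4.2) holds because $\langle g_0,d_j\rangle\le-4P/(\theta T_j)$, while $\alpha+\langle d_{j-1},d_j\rangle\le2P/T_j$. Since $\langle g_j,d_{j-1}\rangle\ge P/(2T_{j-1})$, we also get (4.3) and $\varphi_j\ge0$.

At the end of this stage $\tilde e=-A$, where
$$\theta A=(4+o(1))h,\quad|d_{j_*}|=O(h),\quad B\langle b,d_{j_*}\rangle\le-4A/\theta,\quad\tilde s=O(h\log(1/\varepsilon)).\tag{4.5}$$

We now fix the remaining scales. Put $\omega=C_1h^2\log^2(1/\varepsilon)$, with a constant $C_1$ such that $\gamma\tilde s^2\le\omega/4$ in (4.5). Let $M$ be the least positive integer for which $r=\varepsilon/M$ satisfies
$$2000(1+\gamma)r^2\le\min\{m_R-m_L,\ 1-m_R\}\,\omega.\tag{4.6}$$
Then $r\asymp\sqrt\omega$, so $h=o(r)$, $r=o(\varepsilon)$ and $M\to\infty$. Put $\delta=m_R\omega$.

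The remaining steps will add only $O(h)$ to $\tilde s$. One of them has distance $O(h)$, two have weight $\varepsilon$ and distance $O(\varepsilon)$, and the others have total weight $O(1/M)$ and distances $O(r)$. They will also keep $\tilde e\le-\omega/2$. Hence $\alpha=|\tilde e|$ throughout.

**Stage 3: cancellation of the error.** This stage has three steps, labelled I, II and III.

*Step I.* Take $\mu=1-\theta$, $g=\varepsilon\xi-Gq$ and $e=0$. Then $\alpha_g=O(h^2)$, and (4.1) determines $G>0$ by $\mu G^2=A-\mu h+O(h^2)$. With $X=\mu G$ we get
$$d_{\rm I}=\theta d_{j_*}-(1-\theta)\varepsilon\xi+Xq,\qquad0.9A\le X^2\le A,\qquad\tilde e=-\theta A.$$
Since $\langle g,d_{j_*}\rangle=0$, condition (4.3) holds and $\varphi_{\rm I}=0$.

The next two directions will be
$$d_{\rm II}=\frac{d^*+h\xi}{1-\varepsilon}+X'q,\qquad d_{\rm III}=d^*+X''q,$$
where
$$d^*=(1-\varepsilon)^2\theta d_{j_*}+r(\eta+19\pi-\pi^-)$$
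and $X',X''$ are still to be chosen.

*Step II.* Take $\mu=\varepsilon$ and $g=((1-\varepsilon)d_{\rm I}-d_{\rm II})/\varepsilon$. Choose $e$ so that the new aggregate error is $-(\omega+\varepsilon\gamma A)/(1-\varepsilon)$. Then $\alpha_g=e=(4+o(1))\varepsilon$. The second form of (4.1) reads
$$X'(X-X')=\theta A+o(h),$$
with a right side independent of $X'$. Let $X'$ be the smaller root, so that $\theta X/2\le X'\le2\theta X$. We have
$$g_{\rm II}=-(1-\theta)\xi+\varepsilon^{-1}(X-X')q+g',\tag{4.7}$$
where $g'\in\operatorname{span}\{\xi,\eta,q,\pi,\pi^-\}$ and $|g'|=o(1)$. Hence $\langle g_{\rm II},d_{\rm I}\rangle\ge X(X-X')/\varepsilon\ge e$, which gives (4.3). Also
$$\varphi_{\rm II}\ge\varepsilon^{-1}(X-X')(\tau X-X')-o(\varepsilon)\ge\tau X^2/(2\varepsilon).$$

*Step III.* Take $\mu=\varepsilon$, $e=\gamma A$ and $g=\varepsilon\xi+\Lambda q$, where $\Lambda=((1-\varepsilon)X'-X'')/\varepsilon$. This produces $d_{\rm III}$ and $\tilde e=-\omega$. Here $\alpha_g=e$ and $\alpha=O(\varepsilon^3)$, so (4.1) reads
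$$X''(X'-X'')=(1+o(1))\varepsilon\gamma A,$$
with a right side independent of $X''$. Take the smaller root. Then $X''\asymp h$ and $\Lambda=(1+o(1))X'/\varepsilon$. Thus $\langle g,d_{\rm II}\rangle\asymp\varepsilon$, which gives (4.3) and $\varphi_{\rm III}\asymp\varepsilon$. Moreover, (4.1) yields
$$\Lambda X''-\gamma A=\ell_{\rm III}(d_{\rm III})=-\alpha-\langle d_{\rm II},d_{\rm III}\rangle\le-\omega.\tag{4.8}$$

In all three steps, $\langle g_0,d'\rangle\le-3A$ by (4.5), while $\alpha+\langle d,d'\rangle\le2A$. So (4.2) holds.

**Stage 4: many null steps.** Put $\psi=20r$. In a new orthogonal space of dimension $M$, choose $\zeta_1,\dots,\zeta_M$ with
$$|\zeta_i|^2=3M,\qquad\langle\zeta_i,\zeta_{i'}\rangle=-2-2\psi/\varepsilon\quad(i\ne i').$$
This is possible because the Gram matrix is diagonally dominant. The vectors $\chi_i=\eta+\pi+\zeta_i$ satisfy $|\chi_i|^2=3M+2$ and $\langle\chi_i,\chi_{i'}\rangle=-2\psi/\varepsilon$ for $i\ne i'$.

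Write $d=D/T$, starting from $D=d_{\rm III}$ and $T=1$. A step of *mass* $\nu$ is given by
$$T'=T+\nu,\qquad D'=D-\nu g,\qquad\mu=\nu/T'.$$
The stage has $M$ blocks. Block $i$ consists of one *long* step followed by $M'=\lceil M^{-2}/\omega\rceil$ *short* steps:
$$\begin{array}{llll}\text{long:}&\nu=M^{-2},&g_j=\varepsilon(\chi_i-\xi)+G_jn_j,&e_j=\tau\varepsilon\psi;\\[2pt]\text{short:}&\nu=M^{-2}/M',&g_j=\varepsilon\xi+G_jn_j,&e_j=0.\end{array}$$

Whatever the numbers $G_j$ are, the following statements hold.

- $T$ increases to $\bar T=1+2/M$.
- $D_\eta$ decreases from $r$ to $0$, $D_\pi$ decreases from $19r$ to $18r$, and $D_{\pi^-}=-r$.
- $0\le\varepsilon D_\xi\le r^2$, with $D_\xi=0$ at the beginning and end of each block.
- $\omega-11r^2\le-\tilde e\le\omega$, because the products $\nu e_j$ total at most $10r^2$.

Furthermore,
$$\langle\chi_i,D\rangle=\psi T+\frac\psi\varepsilon D_\xi-\begin{cases}0&\text{before the $i$th long step},\\ \kappa&\text{after it},\end{cases}\tag{4.9}$$
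where $\kappa=\varepsilon M^{-2}(3M+2+2\psi/\varepsilon)=(3+o(1))r$. Indeed, (4.9) holds initially, and each kind of step changes its two sides equally.

Write $g_j=g^\circ+G_jn_j$. Condition (4.1) reads
$$\nu G_j^2/T'=\alpha-\alpha_g+\langle g^\circ,d'\rangle+\langle d,d'\rangle,\tag{4.10}$$
and the right side does not depend on $G_j$. We show by induction that it defines $G_j>0$ with
$$6\varepsilon r\le\nu G_j^2\le20\varepsilon r\ \ \text{(long)},\qquad\tfrac12(1+m_R)\omega\le\nu G_j^2\le3\omega\ \ \text{(short)}.\tag{4.11}$$

Assume (4.11) for the earlier steps. We have $|d_{\rm III}|\le20r$, and every partial sum of the vectors $\nu g^\circ$ has norm at most $2r$. The earlier vectors $\nu G_jn_j$ have a sum of squared norm at most $20r^2+3\omega/M\le25r^2$. Hence both $d$ and $d'$ without its new coordinate have norm at most $30r$, and $|\langle d,d'\rangle|\le900r^2$.

For a long step, $\alpha_g=\tau\varepsilon\psi$. By (4.9), the right side of (4.10) equals $(17-20\tau+o(1))\varepsilon r$. For a short step, $\alpha_g\le900\gamma r^2$, and the right side differs from $\omega$ by at most $1000(1+\gamma)r^2$. In view of (4.6), this proves (4.11).

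Condition (4.2) holds because $\langle g_0,d'\rangle\le-2A$ and $\alpha+\langle d,d'\rangle\le2\omega$. For a long step, $\langle g,d\rangle=\varepsilon\psi$, which gives (4.3) and $\varphi_j=0$. For a short step, $\langle g,d\rangle=\varepsilon d_\xi\ge0$ and $\alpha_g\le m_R\alpha$. This gives (4.3), and $\varphi_j=\varepsilon(z_j)_\xi$.

Let $\bar d$ be the final direction and $\bar v$ the final value of $v^k$. The construction has the following properties.

**Lemma 4.1.** *All steps are admissible, $|g_j|=O(1)$ and $|d_j|\le B+1$. There are $MM'\asymp\varepsilon^{-3}/\log(1/\varepsilon)$ short steps, each with $G_j^2\le6$. At the end,*
$$m_L|\bar v|\le\delta,\qquad\bar d_\xi=\bar d_\eta=0,\qquad\bar d_\pi=18r/\bar T,\qquad\bar d_{\pi^-}=-r/\bar T.$$
*Every point $z=z_j$ satisfies*
$$\varphi_j\ge\varepsilon|z_\xi|,\qquad|z_\xi|\le\varepsilon,\qquad|z_\pi|\le19r,\qquad0\le z_\eta\le-z_{\pi^-}\le\tfrac32\tau r.\tag{4.12}$$

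**Proof.** A short step has $\nu\ge\omega/2$, so $G_j^2\le6$ by (4.11). A long step has $|g_j|^2=O(\varepsilon^2M)=o(1)$. Also $|\bar v|\le\omega+900r^2$, so $m_L|\bar v|\le\delta$ by (4.6). The other claims are read off from the formulas for $g_j$, $d_j$ and $\varphi_j$. □

Next we check that all cuts except the remote one are compatible with the intended values.

**Lemma 4.2.** *For $i\ne1$ we have $\ell_i(z_j)\le\varphi_j$ for all $j$, and $\ell_i(\bar d)\le-\delta$.*

**Proof.** Let $z$ be $\bar d$ or a point $z_j$ with $j\ne i$. Then $z_b\le0$, $z_q\ge0$, and all coordinates of $z$ along the vectors $n_1,n_2,\dots$ are nonpositive. By (4.12), a bound $\ell_i(z_j)\le\varepsilon|(z_j)_\xi|$ suffices for the first claim.

*The centre cut, cut I and the short cuts.* These satisfy $\ell_i(z)\le\varepsilon z_\xi$. Their values at $\bar d$ are at most $-2A$, $-GX''/\bar T$ and $-(1+m_R)\omega/(2\bar T)$, respectively. Since $GX''\asymp\varepsilon^3$, all three are at most $-\delta$.

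*The cuts of Stage 2.* The $n_{i-1}$-coordinate of $z$ vanishes, so $\ell_i(z)\le-h$.

*Cut II.* If the coordinates of $z$ along $\xi,\eta,q,\pi,\pi^-$ are $O(\varepsilon)$, then (4.7) gives
$$\ell_{\rm II}(z)\le|z_\xi|+\varepsilon^{-1}(X-X')z_q-4\varepsilon+o(\varepsilon).\tag{4.13}$$
At $z_{\rm III}$ the middle term is at most $(2+o(1))\varepsilon$, so the value is negative. At the other points $z_q=O(h)$, and the value is at most $-2\varepsilon$.

*Cut III.* At $z_{\rm II}$ the value is at most $\tau\Lambda X\le(2\theta+o(1))\tau X^2/\varepsilon<\varphi_{\rm II}$. At the other points $z_q\le X''$, and (4.8) gives $\ell_{\rm III}(z)\le\varepsilon z_\xi-\omega$.

*A long cut.* Its value is at most $\varepsilon|z_\xi|$ at the points preceding $z_{\rm III}$, and it is $O(\varepsilon r)$ at $z_{\rm III}$. At a point $\tau D/T$ of Stage 4, (4.9) bounds it by $\tau(\psi-\varepsilon)D_\xi/T\le0$. For the states following its own step, (4.9) gives
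$$\ell_i(D/T)=(1-\tau)\varepsilon\psi-(\varepsilon-\psi)D_\xi/T-Y/T,$$
where $Y=\varepsilon\kappa+M^{-2}G_i^2\le24\varepsilon r$. Immediately after that step, (4.1) shows that this value is $-\alpha-\langle d,d'\rangle\le-\omega+911r^2$. By the end it has grown by at most $r^2+2Y/M\le49r^2$. Hence $\ell_i(\bar d)\le-\delta$ by (4.6). □

### 4.2. The objective

Take copies of the run, indexed by $l=0,\dots,l_*=\lfloor1/\delta\rfloor$. All copies share $\xi$ and $\eta$. Each has its own vectors $b,q,\pi,n_j,\zeta_i$, orthogonal to those of the other copies. For $l\ge1$, the vector $\pi^-$ of copy $l$ is the vector $\pi$ of copy $l-1$. For $l=0$ it is one more orthogonal unit vector.

Let $V_l$ be the span of all vectors used by copy $l$. Put $x_0=0$ and $x_{l+1}=x_l+\bar d_l$. Define the compact convex sets
$$S_{l,1}=\{td_{l,0}:\tau\le t\le1\},\qquad S_{l,j}=\{z\in V_l:|z|\le B+1\}\quad(j\ne1),$$
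and the functions
$$F_{l,j}(x)=-l\delta+\ell_{l,j}(x-x_l)-\tfrac\rho2\operatorname{dist}(x-x_l,S_{l,j})^2,$$
$$f(x)=\max\Big\{-2,\ \max_{l,j}F_{l,j}(x)\Big\}.\tag{4.14}$$

We choose $\rho\ge1$, independent of $\varepsilon$, so that $\rho r^2\ge2\delta$ and
$$F_{l,1}(x)\le-2\quad\text{whenever }\langle b_l,x-x_l\rangle\ge-\tau B/2.\tag{4.15}$$
The first requirement can be met because $r^2\asymp\delta$. For the second, the distance $s$ from $x-x_l$ to $S_{l,1}$ is at least $\tau B/2$, and $\ell_{l,1}(x-x_l)\le P+|g_1|(|g_0|+s)$.

Each $F_{l,j}$ is continuously differentiable. It is also $\rho$-weakly convex, because $|z|^2-\operatorname{dist}(z,S)^2$ is a supremum of affine functions. Where $F_{l,j}\ge-2$, the distance in its definition is $O(1)$, and hence so is its gradient. Therefore $f$ is $\rho$-weakly convex and $L$-Lipschitz, with $L$ independent of $\varepsilon$.

**Lemma 4.3.** *For all $l$ and $j$, we have $f(x_l+z_{l,j})=-l\delta+\varphi_j$ and $g_{l,j}\in\partial f(x_l+z_{l,j})$.*

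**Proof.** The function $F_{l,j}$ has this value and this gradient at the point in question, and the value is at least $-1$. It therefore suffices to show that
$$F_{l,i}(y)\le-l'\delta+\varphi_j\quad\text{for all }l,i,\text{ where }y=x_{l'}+z,\ z=z_{l',j}.$$

Let $i=1$. Unless $(l',j)=(l,1)$, the $b_l$-coordinate of $y-x_l$ lies in $[-2\Gamma_0/K,0]$. For large $K$, (4.15) applies.

Let $i\ne1$. The case $l'=l$ is Lemma 4.2. In the other cases, note that $\ell_{l,i}(y-x_l)$ depends only on the projection of $y-x_l$ onto $V_l$.

If $l'<l$, this projection is $z_\xi\xi+z_\eta\eta+O(r)\pi_l^-$. There a cut of Stage 2 has value $-h$, and cut II has value at most $-2\varepsilon$ by (4.13). A long cut has value $\varepsilon(z_\eta-z_\xi)-20\tau\varepsilon r$. The other cuts have value at most $\varepsilon z_\xi$. By (4.12), all these values are at most $\varphi_j$. Since $-l\delta\le-l'\delta$, the claim follows.

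If $l'>l$, the projection is
$$\bar d_l+z_\xi\xi+z_\eta\eta-\sigma\pi_l,$$
where $\sigma=-z_{\pi^-}$ if $l'=l+1$, and $\sigma=r/\bar T$ otherwise. In both cases $z_\eta\le\sigma\le r$. Again a cut of Stage 2 has value at most $-h$, and cut II at most $-2\varepsilon$. A long cut has value $\ell_i(\bar d)+\varepsilon(z_\eta-\sigma-z_\xi)$, and the others have value $\ell_i(\bar d)+\varepsilon z_\xi$. By Lemma 4.2 and (4.12), all these values are at most $-\delta+\varphi_j$.

Finally, for $l<l''<l'$ the vector $\pi_{l''}$ is orthogonal to $V_l$, and the corresponding coordinate of $y-x_l$ is at least $18r/\bar T-r\ge r$. Thus
$$\tfrac\rho2\operatorname{dist}(y-x_l,V_l)^2\ge(l'-l-1)\delta,$$
which completes the proof. □

**Lemma 4.4.** *For every $l$, $R(x_l)\ge\varepsilon/20$.*

**Proof.** Let $x$ be one of the centres, and put $u=-(\xi+2\eta)$. For $i\ne1$, let $\hat F_{l,i}\ge F_{l,i}$ be obtained by replacing $S_{l,i}$ with $V_l$. The estimates in Lemma 4.3 apply to $\hat F_{l,i}$. Since $u\in V_l$, each $\hat F_{l,i}$ is affine along $u$. There are three cases.

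- For a cut of Stage 2, the slope is $0$ and the value at $x$ is at most $f(x)-h+\delta$.
- For cut II, the slope is at most $1$ and the value at $x$ is at most $f(x)-2\varepsilon+\delta$.
- For every other cut, the slope is $-\varepsilon$ and the value at $x$ is at most $f(x)$.

Together with (4.15), this gives $f(x+tu)\le f(x)-\varepsilon t$ for $0\le t\le\varepsilon/2$. Taking $t=\varepsilon/(10\rho)$, we get
$$f(\hat x)+\rho|\hat x-x|^2\le f(x)-\varepsilon^2/(20\rho).$$

On the other hand, the mean gradient of the short cuts belonging to $x$ has squared norm at most $\varepsilon^2+6/(MM')\le4\varepsilon^2$. Averaging the corresponding functions $F_{l,j}$ gives
$$f(\hat x)\ge f(x)-2\varepsilon|\hat x-x|-\tfrac\rho2|\hat x-x|^2.$$
The two inequalities imply $2\rho|\hat x-x|\ge\varepsilon/20$. □

We can now prove the lower bound.

**Theorem 4.5.** *Fix any parameters allowed in Section 2, and run Algorithm 2.1 with minimal storage and bisection. There are positive constants $L,\rho,c$, depending only on these parameters, with the following property. For every sufficiently small $\varepsilon$, there exist $(f,x^1)\in\mathcal F(L,\rho,2)$, in dimension $O(\varepsilon^{-7})$, and a subgradient selection $g_f$ such that*
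$$k_\varepsilon\ge\frac c{\varepsilon^7\log^3(1/\varepsilon)}.$$

**Proof.** Use (4.14) with $x^1=x_0$. The points $x_l+z_{l,j}$ are distinct. Within one copy their $b_l$-coordinates differ. For $j\ge1$ this coordinate is nonzero, whereas it vanishes at the points of earlier copies. The centre $x_l$ has a smaller value of $f$ than those points. By Lemma 4.3, we may therefore let $g_f(x_l+z_{l,j})=g_{l,j}$. Elsewhere $g_f$ is arbitrary.

Suppose that a reset iteration starts at $x_l$, with $l<l_*$. Its direction is $d_{l,0}$. Whenever the direction is $d_{l,j-1}$, condition (4.3) and $\varphi_j\ge0$ give
$$f(x_l+td_{l,j-1})\ge F_{l,j}(x_l+td_{l,j-1})\ge f(x_l)\quad\text{for }\tau\le t\le1.$$
The line search thus tries $1,\frac12,\dots,\tau$ without making a serious step. By (4.3) it returns a null step at $\tau$. By Lemma 4.3 and admissibility, the next direction is $d_{l,j}$, with the prescribed aggregate.

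The method therefore reaches the direction $\bar d_l$. The trial $t=1$ now decreases $f$ by $\delta\ge m_L|\bar v|$, and the centre moves to $x_{l+1}$. The remote cut had distance $\tau|g_0|>\bar a$, so the next iteration is a reset iteration. With minimal storage, it holds only the cut at $x_{l+1}$.

By induction the method makes at least $l_*MM'$ iterations at the centres $x_l$, where $R\ge\varepsilon/20$. We have
$$l_*\asymp\frac1{\varepsilon^4\log^2(1/\varepsilon)},\qquad MM'\asymp\frac1{\varepsilon^3\log(1/\varepsilon)},$$
and each copy uses $O(\varepsilon^{-3})$ dimensions. Applying the construction with $21\varepsilon$ in place of $\varepsilon$ proves the theorem. □

## 5. Conclusions

With minimal storage and bisection, the method of [5] has dimension-free worst-case exponent seven on Lipschitz weakly convex functions that are bounded below. No fixed choice of positive parameters improves this exponent for all values of $L$ and $\rho$. The reset radius is decisive, since the exponent is at most four when $\bar a>L$. Rule (3.6) gives the bound $O(\varepsilon^{-4})$ with no extra storage and no knowledge of $L$ or $\rho$.

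A factor $\log^3(1/\varepsilon)$ separates Theorems 3.6 and 4.5. The example also relies on high dimension and on minimal storage. We have not determined the worst case in fixed dimension, or for rules that retain more cuts.
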